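# Handed turn strategies emerge in sign-blind planar navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swimmer that senses the size of its heading error, but not the sign, seems to have no reason to favour left or right. We show that it does have one, in the planar, memoryless model of Betancourt et al., with instantaneous turns and their mutual-information cost. As the climbing speed approaches the swimming speed, any strategy that turns left and right with equal probability needs at least $5/2-o(1)$ times the information used by optimal directional steering. An explicit handed strategy, with a constant rotation and two turn angles, needs less than twice that information. No sign-blind strategy in this model brings the ratio down to one. In contrast, when information is sufficiently expensive, the exact optimum among sign-blind strategies uses only reversals. Lowering the price of information therefore breaks the mirror symmetry of the problem.

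## Introduction

Many small swimmers are handed. *E. coli* circles when it swims near a surface [1], and sperm cells steer along helices [2]. Such asymmetry usually has a mechanical origin. Could it also be the best use of a limited sensor, even when the task and the sensor are both mirror-symmetric?

Betancourt, Leighton, Emonet, Machta and Abbott [3] give a setting in which to ask this. Building on work on bacterial chemotaxis [4, 5], they maximise speed up a gradient at a fixed rate of information from heading to action. For an agent that cannot tell on which side the gradient lies, they find a cascade of optimal strategies, beginning with reversal and adding further discrete turn angles. Their search over arbitrary turns models this blindness by making each turn equally likely to go left or right.

That condition is stronger than blindness, since an agent ignorant of the side can still choose always to turn right. One such strategy does appear in [3], namely steering without the sign, but in their comparison it loses to tumbling. This leaves open whether anything is lost by imposing the symmetry.

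The closest later work is by Leighton et al. [6]. They bound the information needed for control by the rate at which the uncontrolled system gains entropy. Directional steering attains this bound, and reversal attains it to leading order at low information. The bound does not distinguish symmetric strategies from handed ones. Asymmetric tumbles are also known to raise the diffusivity of a particle that already circles [7], in a model with no gradient or sensing.

Here we show that the symmetry costs nothing when information is scarce, and costs a fixed factor when it is plentiful. Near full speed, two handed turn angles save at least a fifth of the information needed by any symmetric strategy, however many angles that strategy uses. We also show that handedness cannot fully replace a directional sensor.

## Results

We use the planar model of [3], in units where the swimming speed and rotational diffusion constant are $v_0=D_r=1$. The heading $\theta$ is measured from the uphill direction. It diffuses, rotates at a constant rate $\omega$, and makes instantaneous turns by angles $\Delta\neq0$ at Poisson rates depending only on $\theta$.

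Let $p$ be the steady-state density, and let $\langle\cdot\rangle$ denote its average. We write the rate of turns as $r_\Delta(\theta)\,\bar\lambda(d\Delta)$. Here $\langle r_\Delta\rangle=1$, and the finite measure $\bar\lambda$ gives the mean rate of each angle. Stationarity means that

$$
\langle f''+\omega f'\rangle+\int d\bar\lambda\,\big\langle r_\Delta(\theta)\,[f(\theta+\Delta)-f(\theta)]\big\rangle=0 \tag{1}
$$

for all smooth periodic $f$. By mollification this extends to $C^1$ functions with bounded, piecewise continuous $f''$. The speed and information rate are

$$
v=1-\varepsilon=\langle\cos\theta\rangle,\qquad i=\int d\bar\lambda\;i_\Delta,\qquad i_\Delta=\langle r_\Delta\log r_\Delta\rangle . \tag{2}
$$

Throughout, a *strategy* means such a rule together with its steady state. Constant rotation carries no information. Noisy steering is represented in [3] as a limit of small turns, and our lower bounds pass to such limits.

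We distinguish two properties of a strategy:

- It is **sign-blind** if $r_\Delta(-\theta)=r_\Delta(\theta)$.
- It is **balanced** if $\omega=0$ and, from every heading, turns by $\Delta$ and $-\Delta$ have the same rate.

The discrete optima of [3] were computed among balanced strategies. A sign-blind strategy is its own mirror image exactly when it is balanced, and otherwise we call it **handed**.

Optimal directional steering needs $i\sim1/(2\varepsilon)$ as $\varepsilon\to0$ [3, 6]. So near full speed, $2\varepsilon i$ measures the cost of a strategy relative to that of an agent which sees the sign.

## A handed strategy with two angles

Fix an angle $0<\alpha\le1$ and put $x=\theta/\alpha$. The agent rotates at rate $\omega=3/(2\alpha)$, and makes the following turns and no others.

| Observed error | Turn | Rate |
|---|---|---|
| $\frac23<\lvert x\rvert<\frac53$ | $-\alpha$ | $\alpha^{-2}\rho_1(\frac53-\lvert x\rvert)$ |
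| $\frac53<\lvert x\rvert<\frac83$ | $+2\alpha$ | $\alpha^{-2}\rho_2(\frac83-\lvert x\rvert)$ |

The two rate functions are

$$
\rho_1(y)=\frac{12-3y-6y^2}{y^2(2-y)},\qquad \rho_2(y)=\frac{2+3y}{y^2(1-y)^2}. \tag{3}
$$

They diverge at $|x|=5/3$ and $8/3$, forcing a turn before the heading can diffuse across these points. The mean turn rate is finite.

On noticing an error of size about $\alpha$, the agent guesses that it is positive. The constant rotation makes this guess right about 83% of the time. A wrong guess moves the heading to about $-2\alpha$. The agent never visits $+2\alpha$, so the size of the error now reveals its sign, and one more turn corrects it.

**Theorem 1.** *For every $0<\alpha\le1$, this sign-blind strategy has $2\varepsilon i<1.99$. As $\alpha$ varies, it attains every sufficiently small $\varepsilon>0$.*

We solve for the steady state in appendix A.

## The cost of turning both ways

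A balanced agent cannot use this trick. Each attempt to cancel an error is as likely to double it, whatever the agent knows. To turn this observation into a bound, we charge each turn for where it lands.

Let $J=\int p'^2/p$ be the Fisher information of the steady state. Let $k_\Delta$ be the Kullback–Leibler divergence, relative to $p$, of the heading distribution just after a turn by $\Delta$.

**Lemma 1.** *Every strategy satisfies*

$$
i\ge J+X,\qquad X=\int d\bar\lambda\;k_\Delta . \tag{4}
$$

The term $J$ is the passive entropy rate of [6], where the gap in the bound is also discussed. We derive the form (4) in appendix B. Since $v=-\int p'\sin\theta$ and $\langle\sin^2\theta\rangle\le2\varepsilon$, the Cauchy–Schwarz inequality gives

$$
2\varepsilon J\ge(1-\varepsilon)^2. \tag{5}
$$

The new step is to show that, for a balanced agent near full speed, $X$ is larger still than this bound on $J$.

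**Theorem 2.** *Uniformly over all balanced strategies, including those which see the sign of $\theta$,*

$$
2\varepsilon i\ge\tfrac52-o(1)\qquad\text{as }\varepsilon\to0 .
$$

The proof, in appendix C, adapts a test function to the tail of $p$. If the tail is light, then wrong turns land where $p$ is small, and $k_\Delta$ is large. If it is heavy, then it uses up the allowed error, so the centre of $p$ must be narrower and needs more frequent turns.

## What handedness cannot recover

One might hope that more elaborate handed strategies approach the directional bound. They do not.

**Theorem 3.** *There are constants $c_0,\varepsilon_0>0$ such that every sign-blind strategy with $\varepsilon<\varepsilon_0$ has $2\varepsilon i\ge1+c_0$.*

Approaching equality in (5) forces $p$ towards a centred Gaussian. The size of the error then says almost nothing about its sign, and useful turns must contribute to $X$. Appendix D gives the argument.

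## From reversal to handedness

Now assign a price $\gamma$ to information and maximise $v-\gamma i$, as in [3].

**Theorem 4.**

*(a) For all sufficiently large $\gamma$, the maximum over sign-blind strategies is attained. Every maximiser has $\omega=0$ and turns only by $\Delta=\pi$.*

*(b) For all sufficiently small $\gamma$, a handed sign-blind strategy achieves $v-\gamma i\ge1-2\sqrt\gamma$. Every balanced strategy has $v-\gamma i\le1-(\sqrt5-o(1))\sqrt\gamma$ as $\gamma\to0$.*

Part (a) was known to leading order in the information rate [3, 6], and was observed numerically within the balanced class [3]. We prove the exact statement in appendix E.

For part (b), apply Theorem 1 with $\varepsilon=\sqrt\gamma$. A balanced strategy with $\varepsilon\ge\sqrt{5\gamma}$ obeys the bound trivially. For any other, Theorem 2 gives

$$
\varepsilon+\gamma i\ge\varepsilon+\big(\tfrac54-o(1)\big)\gamma/\varepsilon\ge(\sqrt5-o(1))\sqrt\gamma .
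$$

## Conclusion

In this model the task, the noise and the sensor are all mirror-symmetric. The best behaviour shares that symmetry when information is expensive. When it is cheap, no symmetric behaviour is optimal, and the cascade found in [3] is overtaken by a strategy with two angles. The advantage needs no internal memory, because a consistent bias records the outcome of each guess in the heading itself.

We do not expect the constants $1.99$ and $5/2$ to be sharp, and $c_0$ is not explicit. We have not located the price at which handedness first pays, or shown that there is only one transition. Our proofs concern planar, memoryless strategies and the information rate (2). They do not cover three dimensions, finite turning times, or the transfer entropy of [6], which conditions on past actions.

The mechanism does suggest something to look for in planar trajectories: a slow drift to one side, frequent small turns against it, and occasional larger turns with it, each closely following a small one.

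## Appendix A. Analytic results for the handed strategy

Here we prove Theorem 1. Measure angles in units of $\alpha$ and time in units of $\alpha^2$, so that $\omega=3/2$ and the turns are $-1$ and $+2$.

### A.1 Steady state

Put $U=y^3-y^4/2$ and $h=y^2(1-y)^2/2$, so that $U+h=y^2/2$. The rates (3) satisfy

$$
\rho_1U=U''+\omega U',\qquad \rho_2h=(U+h)''+\omega(U+h)'.
$$

For constants $F_\pm>0$, define

$$
p(x)=\begin{cases}
\frac47F_+\,U(y), & x=\frac53-y,\\[2pt]
F_-\,e^{\omega(y-1)}U(y), & x=-\frac53+y,\\[2pt]
F_-\,e^{\omega(y-1)}h(y), & x=-\frac83+y,
\end{cases}\qquad 0\le y\le1,
$$

and set $p=0$ outside $[-\frac83,\frac53]$. These pieces join in $C^1$ fashion. On each, $p''-\omega p'$ equals departures minus arrivals, as stationarity requires. The total departure rates from the three zones are $F_+$, $F_-$ and $F_-$.

No turns start in $[-\frac23,\frac23]$, and turns from the first and third zones land there. On this interval we solve $p''-\omega p'=-(\text{arrivals})$, matching $p$ and $p'$ at the left end.

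The current $\omega p-p'$ then matches at the right end, since it rises from $-F_-$ to $F_+$. Integrating $(e^{-\omega x}p')'$ across the interval shows that $p'$ also matches if

$$
\tfrac47F_+\,(e^{1/2}-e^{-1})=\tfrac74F_-\,(e-e^{-1/2}).
$$

The solution is positive, because its end values are positive and $e^{-\omega x}p'$ is nonincreasing.

The support is a proper arc, so we may use polynomials in (1). Taking $f=x$ gives the normalisation $F_+-F_-=\omega$. Hence

$$
F_-=\frac{3/2}{\frac{49}{16}e^{1/2}-1}=0.37044\ldots,\qquad F_+=1.87044\ldots
$$

### A.2 Speed and information

Let $\mathbb E_1,\mathbb E_2,\mathbb E_3$ average over the departure point $y$ in the three zones. The first law has density $\frac47(6y-\frac32y^2-3y^3)$. The other two have distribution functions $e^{\omega(y-1)}(3y^2-2y^3)$ and $e^{\omega(y-1)}y$.

Put $M_n=\int_0^1y^ne^{\omega(y-1)}dy$. Then $M_0=\frac23(1-e^{-3/2})$ and $M_n=\frac23(1-nM_{n-1})$, which gives the following moments.

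| Zone | $\mathbb E\,y$ | $\mathbb E\,y^2$ | $\mathbb E(-\log y)$ |
|---|---|---|---|
| 1 | $41/70$ | $2/5$ | $55/84$ |
| 2 | $1-3M_2+2M_3\approx0.66632$ | $1-6M_3+4M_4\approx0.49373$ | $3M_1-2M_2\approx0.48788$ |
| 3 | $1-M_1\approx0.67861$ | $1-2M_2\approx0.52371$ | $M_0\approx0.51791$ |

The function $f=\frac29x^3-\frac49x^2+\frac{16}{27}x$ solves $f''+\omega f'=x^2$. Using it in (1),

$$
\langle x^2\rangle=\tfrac89+\tfrac29\Big[F_+\mathbb E_1\big(3y^2-3y-\tfrac13\big)+F_-\mathbb E_2\big(3y^2-17y+23\big)+F_-\mathbb E_3\big(-6y^2+28y-32\big)\Big]<0.273 .
$$

For the information, write $\rho_1=Q/y^2$, where $Q=6y+15-18/(2-y)$ is concave. We need two more integrals:

$$
\mathbb E_1\frac1{2-y}=\frac{55-72\log2}{7},\qquad
\mathbb E_3[-\log(1-y)]=M_0+\int_0^{3/2}\frac{1-e^{-t}}t\,dt<1.6007 .
$$

The first gives $\mathbb E_1Q<5.417$. By Jensen's inequality,

$$
\begin{aligned}
\mathbb E_1\log\rho_1&\le\log\mathbb E_1Q-2\mathbb E_1\log y<3,\\
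\mathbb E_2\log\rho_1&\le\log Q(\mathbb E_2y)-2\mathbb E_2\log y<2.681,\\
\mathbb E_3\log\rho_2&\le\log(2+3\mathbb E_3y)-2\mathbb E_3\log[y(1-y)]<5.633 .
\end{aligned}
$$

The two angles have mean rates $F=F_++F_-$ and $F_-$. Restoring the original units,

$$
\alpha^2i<3F_++(2.681+5.633)F_--F\log F-F_-\log F_-<7.26 .
$$

Since $2\varepsilon\le\alpha^2\langle x^2\rangle$, we obtain $2\varepsilon i<7.26\times0.273<1.99$. Finally, $\varepsilon=\langle1-\cos\alpha x\rangle$ is positive, is continuous in $\alpha$, and tends to zero with $\alpha$. ∎

## Appendix B. Information and landing distributions

To prove Lemma 1, convolve $p$ and each departure density $\nu_\Delta=r_\Delta p$ with the heat kernel at time $t$. The results $p^t$ and $\nu^t_\Delta$ are smooth and positive. They still satisfy (1), because convolution commutes with derivatives and translations. Taking $f=\log p^t$ gives

$$
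J(p^t)=\int d\bar\lambda\int d\theta\;\nu_\Delta^t(\theta)\log\frac{p^t(\theta+\Delta)}{p^t(\theta)} .
$$

Convolution cannot increase a divergence, so

$$
i\ge\int d\bar\lambda\;D_{\rm KL}(\nu^t_\Delta\Vert p^t)=J(p^t)+\int d\bar\lambda\;D_{\rm KL}\big(\nu_\Delta^t(\cdot-\Delta)\Vert p^t\big).
$$

Let $t\to0$, using Fatou's lemma and the lower semicontinuity of $J$ and $D_{\rm KL}$. ∎

Below we also use the Gibbs (Donsker–Varadhan) inequality,

$$
D_{\rm KL}(\nu\Vert p)\ge\int\nu\log W-\log\langle W\rangle\qquad(W>0). \tag{6}
$$

The letter $C$ denotes constants that do not depend on the strategy.

## Appendix C. Lower bound for balanced strategies

We first prove an inequality on the line, then transfer it to the circle. The exponential $K$ below has the same form as the integrand of the contact function in [3]. Here we compare it with weights at the two landing points.

### C.1 An inequality on the line

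For $1\le c\le e$, set

$$
H=7+2\log c\in[7,9],\qquad A=\tfrac23(H-1),\qquad B=\tfrac13(H-2),
$$

and define

$$
V(x)=\begin{cases}\frac A2x^2-\frac B{12}x^4,&x^2\le6,\\ H+2\log(x^2/6),&x^2>6,\end{cases}
\qquad
Z(x)=\begin{cases}\frac23x^2,&x^2\le6,\\ cx^2,&x^2>6.\end{cases}
$$

The function $V$ is $C^1$, increases with $|x|$ and with $H$, and has $V''\ge A-6B>-9$. In particular, $V(x)\ge2x^2-\frac5{36}x^4$ for $x^2\le6$. Note also that $A/B\ge16/7$.

**Lemma 2.** *For $m,\Delta\ge0$, let $b=\max\{\frac12,e^{-V(\Delta)/2}\}$. Then*

$$
K(m,\Delta):=e^{V(m)-\frac12V(m+\Delta)-\frac12V(m-\Delta)}\le b^2+2b(1-b)Z(m+\Delta). \tag{7}
$$

*Proof.* Write $x=m+\Delta$ and $y=m-\Delta$. If $b>\frac12$, then $V(\Delta)<\log4$ and so $\Delta^2<\frac34$. In that case

$$
\log K\le\big(3B-\tfrac A2\big)\Delta^2\le\tfrac74\big(\tfrac A2-\tfrac B{16}\big)\Delta^2\le\tfrac74V(\Delta).
$$

Thus

$$
K\le b^{-7/2}\qquad\text{whenever }b>\tfrac12. \tag{8}
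$$

*Case 1: $x\le\sqrt6$.* Here $\log K=\frac12Bm^2\Delta^2-V(\Delta)$, so $K$ is convex in $m^2$. At $m=0$ we have $K\le b^2$. We claim that $K\le8b-7b^2$ at the other endpoint, $m_*=\sqrt6-\Delta$.

For $0.87\le b\le1$, this follows from (8). Indeed $b^{-7/2}$ is convex, $8b-7b^2$ is concave, and the inequality between them holds at both ends.

For $\frac12\le b\le0.87$, we have $8b-7b^2>1.66$. On the other hand,

$$
\log K(m_*,\Delta)=B\Delta^2\Big[\tfrac12\big(m_*^2-\tfrac AB\big)+\tfrac1{12}\Delta^2\Big].
$$

When positive, this is at most its value for $H=9$, which is $\frac{13}3\Delta^2-\frac{7\sqrt6}3\Delta^3+\frac{49}{36}\Delta^4$. That quartic has its maximum on $[0,\sqrt6]$ at $\Delta\approx0.632$, where it is less than $0.506<\log1.66$. This proves the claim.

Convexity and $m^2/m_*^2\le x^2/6$ now give $K\le b^2+8b(1-b)x^2/6$, which is (7).

*Case 2: $x>\sqrt6$.* Put $z=cx^2\ge6$. We first show that

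$$
K\le\tfrac{15}{32}z. \tag{9}
$$

If $m^2\le\frac32$, then $V(m)<H/2\le V(x)/2$, so $K\le1$ and (9) holds.

For $m^2\ge\frac32$ we have $mV'(m)\ge4$. Hence $d(m)=H+2\log(m^2/6)-V(m)$ is nonincreasing and nonnegative on this range, and

$$
d(2)=\tfrac{H+4}9-2\log\tfrac32>0.411 .
$$

Direct substitution gives

$$
K=\frac z{96}\,e^{7/2+E},\qquad E=4\log\frac{2m}x-\tfrac12V(y)-d(m).
$$

Since $e^{3.806}<45$, it is enough to show $E\le0.306$. This is clear for $y\le0$. For $y>0$ there are two ranges.

- **$m\le2$.** Then $y<1.6$, and $E\le\frac{4}{\sqrt6}y-y^2+\frac5{72}y^4-0.411$. This polynomial decreases on $[1,1.6]$. On $[0,1]$, replacing $y^4$ by $y^2$ bounds it by $\frac{48}{67}-0.411<0.306$.
- **$m\ge2$.** Then $E\le g(\min\{y,2\})$, where $g(y)=-4\log(1-y/4)-y^2+\frac5{72}y^4$. Since $g''$ increases, $g$ is first concave and then convex. We have $g(0.6)<0.3$, $0<g'(0.6)<0.04$, $g'(0.7)<0$, $g''(0.7)<0$ and $g(2)<0$. Therefore $g<0.304$ on $[0,2]$.

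This proves (9), and so $2z\ge4.25K$. We deduce (7) in three ranges of $b$.

- **$\frac12\le b\le0.62$.** Here $4.25\,b(1-b)\ge1$, which suffices.
- **$0.62\le b\le0.75$.** Here
$$1-4.25\,b(1-b)\le0.205+1.51(b-0.75)\le b^{11/2}.$$
The first inequality holds at both ends, and its left side is convex. The second follows from the tangent to $b^{11/2}$ at $0.75$. With (8), this gives $K-2b(1-b)z\le b^{11/2}K\le b^2$.
- **$0.75\le b\le1$.** Comparing endpoints as in Case 1 gives $b^{-7/2}\le12b-11b^2$. Now use (8) and $z\ge6$. ∎

### C.2 Transfer to the circle

Fix $0<\eta<\frac12$. We take $R$ large depending only on $\eta$, and then $\varepsilon$ small depending only on $\eta$ and $R$. Constants $C$ do not depend on $R$.

Rescale headings and turn angles by $\sigma=\sqrt{2(1+\eta)\varepsilon}$. Thus $x=\theta/\sigma$ lies in $(-P,P]$, where $P=\pi/\sigma$. Let $\hat x=\min\{|x|,R^2\}$. For small $\varepsilon$ we have $\hat x^2\le(1-\cos\theta)/\varepsilon$, and so $\langle\hat x^2\rangle\le1$.

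Now choose $c$ according to the tail of the given steady state:

$$
\tau=\big\langle\hat x^2\,\mathbf 1_{x^2>6}\big\rangle\le1,\qquad c=\min\Big\{e,\ \frac23+\frac1{3\tau}\Big\}.
$$

Then $\langle Z(\hat x)\rangle\le\frac23(1-\tau)+c\tau\le1$.

Modify $V$ beyond $R$ by letting its derivative fall linearly to zero at $2R$, and remain zero afterwards. Let $\tilde V(x)$ be this function evaluated at the distance from $x$ to $P\mathbb Z$. The second well, at $\theta=\pi$, is needed to handle reversals. We have $0\le\tilde V\le V(R)+2$ and $\tilde V''>-9$. Define $\tilde K(x,\Delta)$ from $\tilde V$ as in (7).

**Lemma 3.** *For each $\Delta$ there are positive functions $W_\pm$, with $\langle W_++W_-\rangle\le2$, such that for all $x$*

$$
\tilde K(x,\Delta)^{1-\eta}\le W_+(x+\Delta)\,W_-(x-\Delta).
$$

*Proof.* Adding $P$ to both $x$ and $\Delta$ changes neither $\tilde K$ nor the landing points $x\pm\Delta$. Changing the sign of $\Delta$ swaps the landing points. So we may assume $0\le\Delta\le P/2$, and take $b$ from Lemma 2.

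Let $\chi_+$ equal $1$ on $(0,R)$, $0$ on $(-R,0]$, and $\frac12$ elsewhere. Let $\chi_-(x)=\chi_+(-x)$. Put

$$
w_\pm=b+2(1-b)Z(\hat x)\chi_\pm,\qquad W_\pm=\eta+(1-\eta)w_\pm .
$$

Then $\langle W_++W_-\rangle\le2$, and $W_\pm\ge\max\{w_\pm^{1-\eta},\,w_\pm/2\}$.

Suppose first that both landing points lie in $(-R,R)$. Then $\tilde K=K(|m|,\Delta)$, where $m$ is their midpoint. Lemma 2 gives $\tilde K\le w_+w_-$, which suffices.

Otherwise, let $\xi\ge R$ be the larger value of $\hat x$ at the two landing points. Then $w_+w_-\ge b^2+b(1-b)\xi^2$.

If $\Delta\le1$, then $1-b\ge\Delta^2/C$, and for large $R$

$$
w_+w_-\ge1+(1-b)(R^2/2-2)\ge e^{5\Delta^2}\ge\tilde K .
$$

If $\Delta>1$, then $b=\frac12$ and $W_+W_-\ge\xi^2/16$. We check that $\tilde K\le C\xi^2$. When a landing point is within $2R$ of $P$, we have $\xi=R^2$ and $\tilde K\le e^{V(R)+2}\le CR^4$. When neither is, one of them has $\tilde V\ge V(R)$, so $\tilde K\le CR^2$. Finally, $(C\xi^2)^{1-\eta}\le\xi^2/16$ for large $R$. ∎

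### C.3 Proof of Theorem 2

In a balanced strategy, turns by $\Delta$ and $-\Delta$ have the same departure law. Apply (6) with $W_+$ to one landing law and with $W_-$ to the other. Since $\langle W_+\rangle\langle W_-\rangle\le1$, Lemma 3 gives

$$
k_\Delta+k_{-\Delta}\ge(1-\eta)\langle r_\Delta\log\tilde K\rangle .
$$

Integrating over the even measure $\bar\lambda$ and using (1), we get

$$
2\sigma^2X\ge(1-\eta)\langle\tilde V''\rangle, \tag{10}
$$

with derivatives taken in $x$. We also have the pointwise bound

$$
\tilde V''\ge A-B\hat x^2+\tfrac29(H-3)\,\hat x^2\,\mathbf 1_{x^2>6}.
$$

It is an equality for $x^2<6$. Beyond this, the right side is $A-H\hat x^2/9$, which is at most $-\frac23\le-4/x^2$, and is below $-9$ once $|x|\ge R$. Averaging,

$$
\langle\tilde V''\rangle\ge\tfrac13H+\tfrac29(H-3)\tau .
$$

We claim that this is at least $3$. If $c=e$, then $H=9$ and the claim is immediate. Otherwise $\tau=1/(3c-2)$, and with $\ell=\log c$ the claim becomes

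$$
10-4\ell\ge9(1-\ell)e^\ell .
$$

This holds because $(1-\ell)e^\ell\le1-\ell^2/2$ and $1-4\ell+\frac92\ell^2>0$.

Combining (4), (5) and (10),

$$
2\varepsilon i\ge(1-\varepsilon)^2+\frac32\cdot\frac{1-\eta}{1+\eta}.
$$

Let $\varepsilon\to0$, and then $\eta\to0$. ∎

## Appendix D. A gap for all sign-blind strategies

Suppose Theorem 3 fails. Then some sequence of sign-blind strategies has $\varepsilon\to0$ and $2\varepsilon i\to1$. Rescale angles by $\sigma=\sqrt{2\varepsilon}$ and time by $\sigma^2$. In these units, (4) and (5) give $J\to1$ and $X\to0$.

The functions $\psi=\sqrt p$ are bounded in $H^1$, and $\langle x^2\rangle\le\pi^2/4$. So a subsequence converges in $L^2$. The limiting density has Fisher information at most $1$ and, by Fatou's lemma, second moment at most $1$. By the equality case of the Cramér–Rao inequality, it is the standard Gaussian.

Put $h_\Delta=\Vert\sqrt{r_\Delta}\,\psi-\psi(\cdot+\Delta)\Vert_2$. The Hellinger bound gives $h_\Delta^2\le k_\Delta$.

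The function $\psi(-x)\sin(\sigma x)/\sigma$ has norm at most $1$. It is orthogonal to $\sqrt{r_\Delta}\,\psi$, because $r_\Delta$ is even. Pairing with it gives

$$
h_\Delta\ge\left|\frac{\sin(\sigma\Delta/2)}\sigma\int dt\,\cos(\sigma t)\,\psi\big(\tfrac\Delta2-t\big)\,\psi\big(\tfrac\Delta2+t\big)\right| .
$$

The integral tends to $e^{-\Delta^2/8}$, uniformly for bounded $\Delta$. So for any fixed $L$, eventually

$$
|\Delta|\le Ch_\Delta\qquad\text{for }|\Delta|\le L. \tag{11}
$$

Choose a smooth, even, compactly supported $f_0\ge0$ whose second derivative has positive Gaussian mean. A wide cutoff of $x^2$ will do. By the intermediate value theorem there are shifts $m\to0$ such that $f=f_0(\cdot-m)$ has $\langle f'\rangle=0$. The rotation then drops out of (1), leaving

$$
\langle f''\rangle=\int d\bar\lambda\;g_\Delta,\qquad g_\Delta=\big\langle r_\Delta[f(x)-f(x+\Delta)]\big\rangle .
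$$

The densities $r_\Delta p$ and $p(\cdot+\Delta)$ differ by at most $2h_\Delta$ in $L^1$. Therefore

$$
g_\Delta\le Ch_\Delta\min\{|\Delta|,1\}+\langle f(x-\Delta)-f(x)\rangle .
$$

Fix $L$ so large that the last term is at most $-\langle f\rangle/2$ whenever $|\Delta|>L$. Since $\langle f\rangle$ stays bounded away from zero, these turns have $g_\Delta\le Ch_\Delta^2$. For $|\Delta|\le L$, the last term is at most $C\Delta^2$, because $\langle f'\rangle=0$. So (11) again gives $g_\Delta\le Ch_\Delta^2$.

It follows that $\langle f''\rangle\le CX\to0$, contradicting the choice of $f_0$. ∎

## Appendix E. Exact optimality of reversal

Here we prove Theorem 4(a). Put $\kappa=1/\gamma$, and call $\kappa v-i$ the gain. All error terms are uniform as $\kappa\to0$. Write $s=|\sin(\Delta/2)|$, and split the effect of a turn into two parts:

$$
\mathsf S_\Delta g=\frac{g(\theta+\Delta)+g(\theta-\Delta)}2-g(\theta),\qquad
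\mathsf A_\Delta g=\frac{g(\theta+\Delta)-g(\theta-\Delta)}2 .
$$

Let $\Phi(\Delta)$ be even, periodic and $C^2$, with values in a normed space and $\Phi(0)=0$. Taylor expansion at $0$ and at $\pi$ gives

$$
\Vert\Phi(\Delta)-s^2\Phi(\pi)\Vert\le C\sin^2\!\Delta\;\sup\Vert\Phi''\Vert . \tag{12}
$$

In the same way, in either $L^1$ or $L^\infty$,

$$
\Vert\mathsf S_\Delta g-s^2\mathsf S_\pi g\Vert\le C\sin^2\!\Delta\,\Vert g''\Vert,\qquad
\Vert\mathsf A_\Delta g-g'\sin\Delta\Vert\le Cs\,|\sin\Delta|\,\Vert g''\Vert . \tag{13}
$$

We also have $|\mathsf S_\Delta g|\le Cs\Vert g'\Vert_\infty$ and $|\mathsf A_\Delta g|\le C|\sin\Delta|\,\Vert g'\Vert_\infty$.

### E.1 A family of reversal strategies

For $0\le\lambda\le1$, let $L_\lambda g=g''+\lambda\mathsf S_\pi g$. Its $n$th Fourier multiplier has size at least $n^2$. So it is invertible on functions of zero integral, with $\Vert g\Vert_\infty\le C\Vert L_\lambda g\Vert_1$. Consequently $\Vert g''\Vert\le C\Vert L_\lambda g\Vert$ in both $L^1$ and $L^\infty$.

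For small $\kappa$, the contraction principle in $C^2$ gives an even function $f$ and a constant $G(\lambda)$, both continuous in $\lambda$, that solve

$$
f''+\lambda\big(e^{\mathsf S_\pi f}-1\big)+\kappa\cos\theta=G(\lambda). \tag{14}
$$

They satisfy

$$
f=a\cos\theta+f_2,\qquad a=\frac\kappa{1+2\lambda},\qquad\Vert f_2\Vert_{C^2}=O(\kappa^2),\qquad G(\lambda)=\lambda a^2+O(\kappa^3).
$$

Consider reversing at the even rate $\rho=\lambda e^{\mathsf S_\pi f}$, an exponential tilt of the kind used in [8]. This strategy has $i\le\langle\rho\,\mathsf S_\pi f-\rho+\lambda\rangle$. By (1) and (14), its gain is at least $G(\lambda)$.

We may therefore restrict attention to sign-blind strategies with gain at least $G(\frac12)=\kappa^2/8+O(\kappa^3)$.

### E.2 Good strategies are close to reversal

Lemma 1 gives $\Vert p-\frac1{2\pi}\Vert_\infty\le\int|p'|\le\sqrt i$. Thus $i\le\kappa v\le C\kappa\sqrt i$. It follows that $i=O(\kappa^2)$ and $p=\frac1{2\pi}+O(\kappa)$.

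Put $u=\langle\sin\theta\rangle$. Integration by parts and Cauchy–Schwarz give $v^2+u^2\le(\frac12+O(\kappa))J$. The assumed gain then forces $(v-\kappa/4)^2+u^2=O(\kappa^3)$. Hence

$$
v=\kappa/4+o(\kappa),\qquad u=o(\kappa),\qquad i=\kappa^2/8+o(\kappa^2). \tag{15}
$$

Let $q$ be the odd part of $p$, and define

$$
c_\Delta=\langle(r_\Delta-1)\cos\theta\rangle,\qquad d_\Delta=\langle(r_\Delta-1)\sin\theta\rangle .
$$

Pinsker's inequality gives $\int|r_\Delta-1|\,d\theta\le C\sqrt{i_\Delta}$. Since $r_\Delta$ is even, $|d_\Delta|\le C\Vert q\Vert_\infty\sqrt{i_\Delta}$.

For $c_\Delta$ we need the sharp constant. For all real $t$,

$$
\log\big\langle e^{t(\cos\theta-v)}\big\rangle\le(1+O(\kappa))\,t^2/4 .
$$

To see this, compare with the uniform average of $e^{t\cos\theta}$, which is $I_0(t)\le e^{t^2/4}$. For $|t|\le1$ the two averages differ by $O(\kappa t^2)$. For $|t|\ge1$ their ratio is $e^{O(\kappa|t|)}$. Optimising over $t$ in (6) now gives $c_\Delta^2\le(1+O(\kappa))\,i_\Delta$.

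Define

$$
\lambda=\int s^2\,d\bar\lambda,\qquad\delta=\int\sin^2\!\Delta\,d\bar\lambda,\qquad\Omega=\omega+\int\sin\Delta\,d\bar\lambda,\qquad\zeta^2=\Omega^2+\delta .
$$

Here $\Omega$ is the effective chirality of [7]. Note that $\zeta=0$ exactly when $\omega=0$ and all turns are reversals. Using $\cos\theta$ and $\sin\theta$ in (1) gives

$$
\begin{aligned}
(1+2\lambda)v+\Omega u&=-\int(2s^2c_\Delta+d_\Delta\sin\Delta)\,d\bar\lambda,\\
(1+2\lambda)u-\Omega v&=\int(c_\Delta\sin\Delta-2s^2d_\Delta)\,d\bar\lambda .
\end{aligned} \tag{16}
$$

Multiply these by $v$ and $u$ respectively, and add. Cauchy–Schwarz, (15) and $\int4s^4d\bar\lambda=4\lambda-\delta$ yield

$$
1+2\lambda\le\sqrt{8\lambda-2\delta}+o(1)\sqrt\lambda .
$$

So $\lambda$ is bounded, and squaring gives $(1-2\lambda)^2+2\delta=o(1)$. The second line of (16) then gives $\Omega=o(1)$. Thus $\lambda\to\frac12$ and $\zeta\to0$.

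### E.3 The odd part of the density

Write (1) as

$$
\langle g''\rangle+\int\langle r_\Delta\mathsf S_\Delta g\rangle\,d\bar\lambda+T(g)=0,
$$

where

$$
T(g)=\Omega\langle g'\rangle+\int\langle\mathsf A_\Delta g-g'\sin\Delta\rangle\,d\bar\lambda+\int\langle(r_\Delta-1)\mathsf A_\Delta g\rangle\,d\bar\lambda .
$$

Take a smooth odd $h$ with $\Vert h\Vert_1=1$, and let $g=L_\lambda^{-1}h$. Then $g$ is odd, with $\Vert g''\Vert_1$ and $\Vert g'\Vert_\infty$ bounded. Stationarity gives

$$
\int qh\,d\theta=-\int\langle\mathsf S_\Delta g-s^2\mathsf S_\pi g\rangle\,d\bar\lambda-\int\langle(r_\Delta-1)\mathsf S_\Delta g\rangle\,d\bar\lambda-T(g).
$$

The first two averages on the right are of odd functions, so only $q$ contributes to them. By (13), Pinsker and Cauchy–Schwarz, they total $O\big((\delta+\kappa)\Vert q\Vert_\infty\big)$.

In $T(g)$, the first two averages are of functions with zero integral. Since $p$ is within $O(\kappa)$ of uniform, they contribute $O(\kappa\zeta)$. The third term is $O(\sqrt{\delta i})=O(\kappa\zeta)$.

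Taking the supremum over $h$, and using $\delta+\kappa\to0$, we obtain

$$
\Vert q\Vert_\infty=O(\kappa\zeta). \tag{17}
$$

### E.4 Comparison with reversal

Take $f$ from (14), with the strategy's own value of $\lambda$. By (6),

$$
\langle r_\Delta\mathsf S_\Delta f\rangle-i_\Delta\le\langle e^{\mathsf S_\Delta f}-1\rangle .
$$

Averaging (14) and using stationarity therefore gives

$$
\kappa v-i\le G(\lambda)+\int\Big\langle e^{\mathsf S_\Delta f}-1-s^2\big(e^{\mathsf S_\pi f}-1\big)\Big\rangle\,d\bar\lambda+T(f). \tag{18}
$$

We have $e^{\mathsf S_\Delta f}-1=\mathsf S_\Delta f+2a^2s^4\cos^2\theta+O(\kappa^3)$, and the error keeps this size under two derivatives in $\Delta$. By (12), the function averaged in (18) equals

$$
(\mathsf S_\Delta-s^2\mathsf S_\pi)f_2-\tfrac12a^2\sin^2\!\Delta\,\cos^2\theta+O(\kappa^3\sin^2\!\Delta).
$$

Its first term has zero integral and size $O(\kappa^2\sin^2\Delta)$, so it averages to $O(\kappa^3\sin^2\Delta)$. Since $a\sim\kappa/2$, the integral in (18) is $-(1+o(1))\,\kappa^2\delta/16$.

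Every average in $T(f)$ is of an odd function. Moreover, $\mathsf A_\Delta g-g'\sin\Delta$ vanishes for $g=\cos\theta$. Thus (13) and (17) give

$$
T(f)=-a\Omega u+O(\kappa^3\zeta^2).
$$

By (15), (17) and the second line of (16),

$$
|(1+2\lambda)u-\Omega v|\le(1+o(1))\,\kappa\sqrt{\delta/8}+O(\kappa^2\zeta).
$$

Substituting these estimates into (18),

$$
\kappa v-i\le G(\lambda)-\frac{\kappa^2}{16}\Big(\Omega^2-|\Omega|\sqrt{2\delta}+\delta\Big)+o(1)\,\kappa^2\zeta^2\le G(\lambda)-\frac{\kappa^2\zeta^2}{60}
$$

for small $\kappa$. The last step uses $(1-1/\sqrt2)/16>1/60$.

No sign-blind strategy therefore has gain above $\max_{0\le\lambda\le1}G(\lambda)$. A reversal strategy from E.1 attains this value, and any strategy that attains it has $\zeta=0$. ∎
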